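# Neural Fitting without a Limit: Rotation and Arbitrary Attractors in Anti-Hebbian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust Minor Component Analysis rule of Oja and Wang fits a hyperplane to data with one nonlinear neuron. We ask which nonlinearities guarantee that its weights settle, and answer the question for all odd nonlinearities of at most linear growth. Bounded solutions of the averaged equation settle for every input distribution exactly when the nonlinearity $g$ is a power law or satisfies $yg(y)\le1$. In every other case, any flow without fixed points on a compact manifold can be approximated on an attracting invariant manifold of the rule. For sigmoids this holds even with independent, symmetric input components. We also give a line fitting example with nearly Gaussian data. Started from any unit vector with small, decreasing learning rates, the $\tanh$ neuron then turns its fitted line around forever, with probability close to one.

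## 1 Introduction

Total Least Squares fitting of a hyperplane amounts to finding the direction in which the data vary least, a task known as Minor Component Analysis (MCA). An anti-Hebbian neuron can learn this direction on-line (Oja, 1992; Xu et al, 1992). To reduce the influence of outliers, Oja and Wang (1996a, 1996b) passed the output of the neuron through a nonlinearity. They gave local stability conditions for the resulting rule and found that several stable fits may coexist. Their worked example treats the hard limiter $\operatorname{sign}(y)$ in theory and $\tanh(30y)$ in simulations.

Local stability leaves open whether the weights approach any fit at all. In the linear case the averaged equation is an Oja flow, whose global behavior has been studied in detail (Yan et al, 1994; Tsuzuki and Ohki, 2025). The known difficulty with linear MCA neurons is divergence of the weight norm (Taleb and Cirrincione, 1999). Lipshutz and Lipshutz (2026) recently proved global stability of a linear Hebbian/anti-Hebbian network. Irregular behavior of Hebbian learning has been reported under constant learning rates (Lv and Yi, 2007) or synaptic crosstalk (Cox and Adams, 2009). We know of no earlier example of sustained motion, or global classification, for the unmodified nonlinear MCA rule.

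The purpose of this study is to provide both. Realizations of arbitrary dynamics are known for competing species (Smale, 1976) and learning in games (Andrade et al, 2021), and Tao (2017) characterized the nonsingular flows that embed in potential wells. One step below adapts Tao's method. In our setting the rule is fixed, and only the input distribution may be chosen.

Section 2 describes the geometry of the rule. Section 3 states the classification, and Section 4 treats the line fitting example. The longer proofs are in the Appendix.

## 2 The nonlinear MCA rule and its geometry

With $y_k=w_k^Tx_k$, the rule of Oja and Wang is

$$w_{k+1}=w_k-\gamma_k\big[g(y_k)x_k-(g(y_k)y_k+1-w_k^Tw_k)w_k\big]. \tag{1}$$

The inputs $x_k\in\mathbb R^n$ are independent copies of a vector $x$. The learning rates are positive, with $\sum\gamma_k=\infty$ and $\Gamma=\sum\gamma_k^2<\infty$.

Throughout, $g$ is odd and measurable, $|g(y)|\le C(1+|y|)$, and $f(y)=\int_0^yg$. We call $g$

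- a *power law* if $g(y)=c\operatorname{sign}(y)|y|^q$ almost everywhere, with $0\le q\le1$;
- a *sigmoid* if it is bounded, nondecreasing, and not constant on $(0,\infty)$.

Thus $y$ and $\operatorname{sign}(y)$ are power laws, while $\tanh(\beta y)$ and Huber's clipped linear function are sigmoids.

An input is *admissible* if it has an even Schwartz density. Then

$$J(z)=E\{f(z^Tx)\},\qquad V(z)=J(z)-\tfrac12|z|^2$$

are smooth for $z\ne0$. Derivatives of $g$ inside expectations are understood as distributions.

The increment in (1) factors as $\gamma_kh_k$, where $h_k=(I-w_kw_k^T)(w_k-g(y_k)x_k)$. The averaged equation is therefore

$$\dot z=Y(z)=-(I-zz^T)\nabla V(z). \tag{2}$$

Put $s=|z|^2-1$ and $m=z^T\nabla V=E\{g(z^Tx)z^Tx\}-|z|^2$. Let $\nabla_\perp V$ be the part of $\nabla V$ orthogonal to $z$. Then

$$Y=-\nabla_\perp V+\frac{sm}{|z|^2}z,\qquad \dot s=2sm,\qquad \dot V=-|\nabla_\perp V|^2+\frac{sm^2}{|z|^2}. \tag{3}$$

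The unit sphere is invariant. Inside it, (2) is a Riemannian gradient flow. Outside it, $I-zz^T$ has one negative eigenvalue, and the rule descends in the direction of $z$ while ascending in its length.

## 3 Asymptotic analysis of the learning rule

We begin with the cases in which the weights settle.

**Theorem 1.** Let the input be admissible, and let $z(t)$, $t\ge0$, be a bounded solution of (2) in $\mathbb R^n\setminus\{0\}$. Every nonzero limit point of $z(t)$ is stationary if one of the following holds:

(i) $|z(0)|\le1$;

(ii) $g$ is a power law;

(iii) $yg(y)\le1$ almost everywhere.

**Proof.** We use the invariance principle: if a smooth function is bounded and nonincreasing along $z(t)$, its derivative along $Y$ vanishes at every nonzero limit point.

In case (i), $s\le0$. By (3), $\dot V\le0$, with equality only where $Y=0$.

In case (iii) we may assume $s>0$. Then $m\le-s$, so the solution stays in the shell $1\le|z|\le|z(0)|$. If $K>\max|m|$ on this shell, then

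$$\frac d{dt}(V+Ks)\le-|\nabla_\perp V|^2-Ks|m|.$$

Again the right side vanishes only where $Y=0$.

In case (ii), write $z=\rho u$ with $|u|=1$. Homogeneity gives $\dot u=-\rho^{q-1}\nabla_\perp J(u)$. Hence $J(u(t))$ decreases to a limit $J_*$, and $\nabla_\perp V=0$ at nonzero limit points. Moreover,

$$\dot\rho=h(\rho)+o(1),\qquad h(\rho)=(\rho^2-1)\big((q+1)J_*\rho^q-\rho\big).$$

If $h(\rho_*)\ne0$, then at late times a neighborhood of $\rho_*$ can be crossed in only one direction, at a speed bounded away from zero. Such a $\rho_*$ is not a limit point. ∎

For every remaining nonlinearity, convergence fails in a strong sense.

**Theorem 2.** Assume that $g$ satisfies neither (ii) nor (iii). Let $X$ be a smooth vector field without zeros on a compact manifold $M$ without boundary. Let $r\ge1$ be an integer and $\varepsilon>0$. There are a dimension $n$, an admissible input, a constant $\tau>0$, and a $C^{r+1}$ embedding

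$$\Phi:M\to\{1<|z|<1+\varepsilon\}$$

such that $\Phi(M)$ is an asymptotically stable invariant manifold of (2) and

$$\|\tau\,\Phi^*Y-X\|_{C^r}<\varepsilon .$$

If $g$ is a sigmoid, the components of the input can be taken statistically independent.

The proof is given in the Appendix. Every sigmoid meets the hypothesis. A rotation of the circle gives a stable limit cycle, so (ii) and (iii) list exactly the nonlinearities for which the conclusion of Theorem 1 always holds. An Anosov flow, being structurally stable, gives a chaotic attractor. By Lemma A1, algorithm (1) follows these attractors with probability at least $1-C\Gamma$ when started near them.

The assumption that $X$ has no zeros cannot simply be dropped. At a stationary point outside the ball, the Jacobian of (2) is self-adjoint for the Lorentzian form $(I-zz^T)^{-1}$. It therefore has at most one pair of nonreal eigenvalues, which excludes a hyperbolic zero with two such pairs. Any $X$ can, however, be treated on $M\times S^1$ by adding a rotation of the circle.

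## 4 An example: line fitting that never settles

The attractors constructed for Theorem 2 are small. The next example shows motion through all directions, reached from the usual initialization.

**Theorem 3.** Let $n=2$ and $\varepsilon>0$, and let $g$ be a sigmoid that is concave on $(0,\infty)$, such as $\tanh(\beta y)$. There are constants $s_0,C>0$ and an admissible density, whose ratio to an isotropic Gaussian density lies in $[1-\varepsilon,1+\varepsilon]$, with the following properties.

(a) Every solution of (2) with $0<s(0)\le2s_0$ stays in $1<|z|<1+\varepsilon$, and its polar angle tends to $+\infty$.

(b) For every unit vector $w_0$, with probability at least $1-C\Gamma$ the iterates of (1) are bounded and their accumulated polar angle tends to $+\infty$.

The mechanism is delayed loss of stability; see (De Maesschalck and Schecter, 2016) for the general theory. Direct estimates suffice here.

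### 4.1 The data model

Start from the isotropic Gaussian for which $E\{g(y)y\}=1$ when $y=z^Tx$ and $|z|=1$. Its potential is

$$V^0=\text{const}-\tfrac12cs^2+O(s^3),\qquad 4c=E\{g(y)y-g'(y)y^2\}.$$

Concavity and boundedness of $g$ give $c>0$.

Let $(R,\vartheta)$ and $(\rho,\theta)$ be the polar coordinates of $x$ and $z$. Take an even integer $j\ge2$ and $\psi\in C_c^\infty(0,\infty)$. Adding $R^{-1}\psi(R)\cos j(\vartheta-\vartheta_0)$ to the density preserves its evenness and mass. It changes $V$ by

$$\cos j(\theta-\vartheta_0)\int\psi(R)f_j(\rho R)\,dR,\qquad f_j(R)=\int_0^{2\pi}f(R\cos t)\cos jt\,dt .$$

The limits of $f_j(R)/R$ at $0$ and $\infty$ are $g(0+)I_j$ and $g(\infty)I_j$, where $I_j=\int_0^{2\pi}|\cos t|\cos jt\,dt\ne0$. These limits differ, and the second is nonzero. Thus $f_j$ is not a multiple of a power of $R$, so $f_j$ and $Rf_j'$ are linearly independent. By choosing $\psi$, we can prescribe both the value and the $\rho$-derivative of the integral at $\rho=1$.

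Put $\phi=2\theta$ and $\mathcal I=[\pi/6,\pi/3]$. Choose a trigonometric polynomial $a(\phi)$ of mean zero with $1\le a\le1.1$ outside $\mathcal I$, and let $\nu=1/(20\max|a|)$. By the preceding paragraph, for small $\kappa>0$ there is an admissible density with $V=V^0+\kappa V^1+\kappa^2V^2$, where

$$V^1=cs\cos\phi+O(s^2),\qquad \partial_\phi V^2=-c\nu a(\phi)+O(s).$$

Its ratio to the Gaussian density is $1+O(\kappa)$.

Equation (2) reads $\dot\phi=-4V_\phi/(1+s)$ and $\dot s=4s(1+s)V_s$. With $s=\kappa\sigma$ and the time variable $4c\kappa^2t$, it becomes

$$\phi'=\nu a(\phi)+\sigma\sin\phi+O(\kappa),\qquad \kappa\sigma'=\sigma\big(\cos\phi-\sigma+O(\kappa)\big), \tag{4}$$

uniformly for $0\le\sigma\le2$. We fix $\kappa$ sufficiently small. The strip $0<\sigma\le2$ is then forward invariant.

### 4.2 Rotation of the averaged weights

On $[0,\pi]\setminus\operatorname{int}\mathcal I$ we have $\phi'\ge\nu/2$. On $\mathcal I$, both $\sin\phi$ and $\cos\phi$ are at least $1/2$. There $\sigma$ grows exponentially while $\sigma\le1/4$, and for $\sigma\ge1/4$ we have $\phi'\ge1/8-1/20-O(\kappa)>0$. Every solution in the strip that starts with $\phi\in[0,\pi/2]$ therefore reaches $\phi=\pi/2$.

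On $[\pi/2,3\pi/2]$ we have $\kappa\sigma'\le-\sigma^2/2$ whenever $\sigma\ge\nu/10$. Hence $\sigma\le\nu/10$ after $\phi$ has advanced by $O(\kappa)$, and this bound persists up to $3\pi/2$. As long as it holds and $\phi\le2\pi$, we have $0.85\nu\le\phi'\le1.25\nu$. Integrating the equation for $\log\sigma$ gives, for $3\pi/2\le\phi\le2\pi$,

$$\kappa\log\frac{10\sigma}{\nu}\le-\frac2{1.25\nu}+\frac1{0.85\nu}+O(\kappa)<0.$$

So the bound persists, the solution reaches $\phi=2\pi$, and the argument repeats.

Solutions starting on $\sigma=0$ with $\phi\in[\pi/2,2\pi]$ also cross $\phi=2\pi$. By continuous dependence, so do all sufficiently close solutions. This proves (a).

Choose $\phi_*\in\mathcal I$ with $a(\phi_*)<0$. By (4), a solution can pass $\phi_*$ only with $\sigma\ge\nu|a(\phi_*)|/2$. The continuous return map on $\phi=0$ therefore sends $(0,2]$ into a compact subinterval of $(0,2)$. The orbits through the intersection of its iterated images form a compact asymptotically stable set $\mathcal A$. Its basin contains $\{0<s\le2s_0\}$. On $\mathcal A$, the polar angle gains at least $2\pi$ in every time interval of some fixed length.

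### 4.3 Rotation of the actual weights

All stationary points on the unit circle have $\phi\in\mathcal I$ modulo $2\pi$, and there $m>0$. Hence $2m+K|\nabla_\perp V|^2>0$ on the whole circle for some large $K$. Reducing $s_0$, we see from (3) that

$$U=\log s-KV\quad\text{satisfies}\quad \dot U\ge\lambda>0\quad\text{on }0<s\le s_0 .$$

In the definition of $U$, cut off $V$ smoothly away from this annulus, so that its derivatives are bounded.

We may assume that $\Gamma$ is small, since otherwise (b) is trivial for large $C$. Put $s_k=|w_k|^2-1$ and $m_k=g(y_k)y_k-|w_k|^2$. Then

$$s_{k+1}=s_k(1+2\gamma_km_k)+\gamma_k^2|h_k|^2 .$$

The first step from a unit vector almost surely leaves the closed disk. Let $N$ be the first index $k\ge1$ with $s_k$ above the threshold $s_0$. Before $N$ we have $m_k\ge-2$, so the iterates stay outside the disk. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, Taylor's formula gives

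$$E\{U(w_{k+1})-U(w_k)\mid w_k\}\ge\lambda\gamma_k-C\gamma_k^2,\qquad 1\le k<N.$$

Also $E\sum_{k<N}\gamma_k^2|h_k|^2\le C\Gamma$. This and the inequality $U\le s+C$ bound $E\{U(w_{\min(k,N)})\mid w_1\}$ from above, uniformly in $k$. As $\sum\gamma_k=\infty$, it follows that $N$ is almost surely finite.

By Markov's inequality, $w_N$ lies in the compact annulus $s_0\le s\le2s_0$ except with probability $C\Gamma$. Applying Lemma A1 to $\mathcal A$ from time $N$ proves (b). ∎

## 5 Conclusion

The nonlinear MCA rule is a gradient descent inside the unit ball, but its discrete steps carry a unit vector outside. There, bounded solutions are guaranteed to settle only for power laws and for nonlinearities with $yg(y)\le1$. The hard limiter and $\tanh(30y)$ thus lie on opposite sides of the classification. The bigradient rule of Wang and Karhunen (1996) has no such difficulty, since its averaged equation is a Euclidean gradient flow everywhere.

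The inputs in Theorems 2 and 3 are constructed for the purpose. The results do not say how often this behavior occurs with measured data.

## 6 Appendix

### 6.1 From the averaged equation to the algorithm

The following fact is standard in stochastic approximation; compare (Benaïm, 1999).

**Lemma A1.** Let $\mathcal A\subset\mathbb R^n\setminus\{0\}$ be a compact asymptotically stable set of (2), and let $\mathcal K$ be a compact subset of its basin. Start (1) in $\mathcal K$. With probability at least $1-C\Gamma$, the iterates approach $\mathcal A$ and follow solutions of (2), with error tending to zero, on time intervals of any fixed length.

**Proof.** There is a smooth proper function $L\ge0$ on the basin that vanishes exactly on $\mathcal A$ and has $\dot L<0$ elsewhere (Wilson, 1969). Scale it so that $L\le1$ on $\mathcal K$, and flatten it above level $3$ to obtain bounded second derivatives on $\mathbb R^n$. Stop the process when $L>2$.

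Each increment of $L(w_k)$ is $\gamma_k\dot L(w_k)$, plus a martingale difference, plus a remainder. The martingale variances and the expected absolute remainders have sums at most $C\Gamma$. The inequalities of Doob and Markov bound the probability of stopping by $C\Gamma$.

Without stopping, $L(w_k)$ converges and $\sum\gamma_k|\dot L(w_k)|<\infty$, so $L(w_k)\to0$. The martingale $\sum\gamma_k(h_k-Y(w_k))$ also converges, and Gronwall's inequality gives the last assertion. ∎

### 6.2 A model system

Fix $M,X,r,\varepsilon$ as in Theorem 2. A vector field *carries $X$* if it has an asymptotically stable invariant manifold, the image of a $C^{r+1}$ embedding of $M$, on which its pullback is within $\varepsilon$ of $X$ in $C^r$.

A smooth field is *good* if, for some $k$ and some relatively compact open set, every sufficiently $C^k$-close field carries $X$ in that set. Goodness is an open property in $C^\infty$, the topology of convergence of all derivatives on compact sets.

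We use the following persistence theorem (Fenichel, 1971; Hirsch et al, 1977).

**(P)** Let $S$ be a smooth compact invariant manifold, without boundary, of a smooth flow $\varphi_t$, and let $k\ge1$. Suppose that for some $T>0$ the map induced by $D\varphi_T$ on the normal bundle has norm less than $\min(1,\|D\varphi_{-T}|_{TS}\|^{-k})$. Then every sufficiently $C^k$-close field has an asymptotically stable invariant $C^k$ manifold. This manifold tends to $S$ in $C^k$ as the perturbation tends to zero.

**Lemma A2.** Let $S=S_0\times\mathbb R^d$, with $S_0$ compact and without boundary. Consider a Euclidean vector bundle over $S$ and a positive definite endomorphism $\Lambda$ of it, both pulled back from $S_0$. Denote the fibre variable by $\nu$, and let $R$ be a smooth field near the zero section. If the projection of $R|_{\nu=0}$ to $S$ is good, then $R-K\Lambda\nu$ is good for large $K$.

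**Proof.** Cut off $R$ outside the relevant compact set and close the Euclidean factors into circles, so that $S$ is compact. For the field $-\Lambda\nu$, the zero section satisfies (P) for every $k$.

If $R'$ is close to $R$ and $K$ is large, then $K^{-1}R'-\Lambda\nu$ has an asymptotically stable invariant graph over $S$ that is small in $C^k$. On this graph, $R'-K\Lambda\nu$ projects to a field close to the given good field, and hence carries $X$. Finally, a set that is asymptotically stable within a compact asymptotically stable invariant manifold is asymptotically stable in the whole space. ∎

Our model is gradient descent-ascent with one scalar multiplier:

$$\dot\eta=-\nabla_\eta W_0,\qquad \dot\zeta=\partial_\zeta W_0,\qquad W_0(\eta,\zeta)=A(\eta)+\zeta\,\ell^T\eta . \tag{5}$$

From now on, $u=n^{-1/2}(1,\dots,1)^T$ and $P=I-uu^T$.

**Lemma A3.** For some $n$ there is a good system (5) on $u^\perp\times\mathbb R$ in which $0\ne\ell\in u^\perp$ and

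$$A(\eta)=\sum_{i<j}A_{ij}(\eta_i-\eta_j),$$

with polynomials $A_{ij}$.

**Proof.** The use of an averaged one-form and of Nash's theorem follows (Tao, 2017). The second step is what makes the manifold attract.

*Step 1: a metric on $M$.* Let $\varphi_t$ be the flow of $X$, and let $d=\dim M$. Flow-box coordinates show that the map

$$Z\mapsto(XZ,\dots,X^{d+1}Z)(p)$$

takes smooth functions onto $\mathbb R^{d+1}$ at every $p$. By compactness, one finite-dimensional space of functions suffices for all $p$. The pairs $(p,Z)$ mapped to zero have codimension $d+1$, so almost every $Z$ in this space occurs in no such pair.

Fix such a $Z$. Then $B=XZ$ does not vanish identically on any orbit arc. Put

$$v=\int_0^1(1-t)B^2\circ\varphi_t\,dt,\qquad \alpha=B\,dZ+dv .$$

Integration by parts gives $h:=\alpha(X)=\int_0^1B^2\circ\varphi_t\,dt>0$. Choose a metric with $X\perp\ker\alpha$ and $|X|^2=h$. If the metric is large enough on $\ker\alpha$, then

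$$X=B\nabla Z+\nabla v,\qquad |\nabla Z|^2\le B^2/h+\tfrac14. \tag{6}$$

*Step 2: attraction.* For a smooth function $c>0$ on $M$, consider the following system on $M\times\mathbb R$:

$$\dot p=X-e(\nabla B+c\nabla Z)+\tfrac12e^2\nabla c,\qquad \dot e=B-ce-dZ(\dot p). \tag{7}$$

The manifold $e=0$ is invariant, and the field on it is $X$. Its normal growth rate is

$$\langle\nabla B,\nabla Z\rangle-c(1-|\nabla Z|^2). \tag{8}$$

Let $b=\frac12\sqrt{\min h}$. Choose a smooth $\chi\ge0$ that equals $1$ where $|B|\le b/2$ and vanishes where $|B|\ge b$. By (6), $|\nabla Z|^2\le1/2$ on its support.

Since $Z$ is bounded and $B=XZ$, there is a $T$ such that every orbit arc of duration $T$ meets $\{|B|\le b/4\}$. Thus $\int_0^T\chi\circ\varphi_t\,dt$ has a positive lower bound. For $c=1+C\chi$, the integral of (8) over such arcs tends uniformly to $-\infty$ as $C\to\infty$. The flow on $e=0$ does not depend on $C$. By (P), system (7) is good for large $C$.

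*Step 3: Euclidean coordinates.* For large $L$, subtracting $L^{-2}dB^2$ from the metric leaves a Riemannian metric. Embed the latter isometrically in a Euclidean space (Nash, 1956), and adjoin the coordinate $\eta_1=B/L$. This embeds $M$ isometrically for the original metric.

Near $M$, write $\eta=p+\nu$ with $\nu$ normal at $p$. Add a coordinate $\eta_0$, and put $\omega=\sqrt K\eta_0$ and $e=\zeta-Z(p)$. Define

$$W_0=-v(p)+e\,(L\eta_1+\omega)+\frac K2|\nu|^2+\frac{\omega^2}{2c(p)} .$$

This has the form (5), with descending variables $(\eta_0,\eta)$.

Use base coordinates $(p,e)$ and fibre coordinates $(\nu,\vartheta)$, where $\vartheta=\omega+ce$. The only terms of the field that contain $K$ are $-K\nu$ in $\dot\nu$ and $-K\vartheta/c$ in $\dot\vartheta$. At $\nu=\vartheta=0$ we have $\dot\zeta=B-ce$ and

$$\dot p=\nabla v+(B-ce)\nabla Z-e\nabla B+\tfrac12e^2\nabla c .$$

By (6), this is (7). Lemma A2 shows that the system is good for large $K$. Fix such a $K$. By openness, we may replace the resulting $A$ by a polynomial.

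*Step 4: pairwise terms.* By polarization, $A(\eta)=\sum_lh_l(k_l^T\eta)$ with univariate polynomials $h_l$. Shrinking the $k_l$ and adding terms with $h_l=0$, we arrange that $2\sum k_lk_l^T=I$. Then

$$\iota\eta=(k_1^T\eta,\,-k_1^T\eta,\,k_2^T\eta,\,-k_2^T\eta,\dots)$$

is an isometry into $u^\perp$. On $u^\perp$, use the vector $\iota\ell$ and the potential

$$\sum_lh_l\Big(\frac{\xi_{2l-1}-\xi_{2l}}2\Big)+\frac{K'}2\operatorname{dist}(\xi,\operatorname{im}\iota)^2 .$$

By Lemma A2, this system is good for large $K'$. The potential has the required form because the functions $(\xi_i-\xi_j)^2$ are a basis of the quadratic forms on $u^\perp$. ∎

### 6.3 Rescaling and approximation

Fix $W_0$ from Lemma A3. For small $\mu>0$, let $z_\mu=\sqrt{1+\mu^2}\,u$, so that $I-z_\mu z_\mu^T=P-\mu^2uu^T$. Put

$$z=z_\mu+\delta(\eta+\mu\zeta u),\qquad W(\eta,\zeta)=\frac{V(z)-V(z_\mu)}{\mu\delta^2},\qquad \eta\in u^\perp .$$

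In the time variable $\mu t$, equation (2) becomes

$$(\eta,\zeta)'=\big(\operatorname{diag}(-I,1)+O_\mu(\delta)\big)\nabla W,$$

where the error estimate holds with all derivatives on compact sets. Theorem 2, with $\tau=1/(\lambda\mu)$, therefore follows from this claim.

**Claim.** Given a $C^\infty$ neighborhood of $W_0$, there are $\lambda>0$ and arbitrarily small $\mu$ with the following property. Along a sequence $\delta\to0$, inputs can be chosen so that $W/\lambda$ lies in that neighborhood, up to an additive constant.

The inputs will consist of a bulk and rare outliers. Let the bulk density range over a bounded set in Schwartz space, with potential $V^0$ and Hessian $H=\nabla^2V^0(z_\mu)$. It contributes to $W$ a linear term and

$$\frac{\eta^TH\eta}{2\mu}+\zeta\,u^TH\eta+\frac\mu2\zeta^2\,u^THu+O_\mu(\delta). \tag{9}$$

The outliers will supply the nonlinear part of $A$. Their probabilities must be positive, so we need the following variant of the approximation theorem of Leshno et al (1993).

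**Lemma A4.** Let $F$ be smooth and even, with $F(t)=O(1+t^2)$, and suppose it is not a polynomial. The functions

$$Q(\eta)+\sum_jc_jF(b_j+k_j^T\eta),\qquad \deg Q\le2,\quad c_j>0,$$

are dense in $C^\infty(\mathbb R^N)$.

**Proof.** Otherwise the Hahn–Banach theorem gives a nonzero compactly supported distribution $T$ that is nonnegative on this cone. It annihilates polynomials of degree at most two. Let $d\ge3$ be the least degree that it does not annihilate, and choose $k$ with $T((k^T\eta)^d)\ne0$. As $t\downarrow0$,

$$0\le T\big(F(b+tk^T\eta)\big)=\frac{t^d}{d!}F^{(d)}(b)\,T\big((k^T\eta)^d\big)+O(t^{d+1}).$$

Thus $F^{(d)}$ has one sign. If $d=3$, it is odd and so vanishes. If $d\ge4$, take a nonnegative cutoff $\chi$ equal to one near zero. Integration by parts gives $\int F^{(d)}(t)\chi(t/R)\,dt=O(R^{3-d})\to0$, so again $F^{(d)}=0$. In both cases $F$ is a polynomial, a contradiction. ∎

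### 6.4 Proof of the Claim for general inputs

Associate with each density the data

$$\mathcal J_z=\big(\nabla V(z),\ P\nabla^2V(z)u,\ P\nabla^2V(z)P\big).$$

This map is affine in the density, so its range is convex. We may use densities that are not even, since symmetrizing does not change $V$. With $y=u^Tx$ and $v=Px$, the components of $\mathcal J_u$ are

$$E\{g(y)y\}-1,\qquad E\{g(y)v\},\qquad E\{g'(y)yv\},\qquad E\{g'(y)vv^T\}-P .$$

We show that zero is interior to the range of $\mathcal J_u$.

First, the range contains $(t,0,0,S)$ for all small $t$ and all small symmetric $S$ on $u^\perp$. Indeed, $yg(y)$ is below one near zero and above one on a set of positive measure, and $g$ is not nonincreasing. Hence there are test functions $\phi_0,\phi_1\ge0$ of total mass one with

$$\int yg\,(\phi_0+\phi_1)=1+t,\qquad \int g'\phi_0>0 .$$

In each of these two mixture components, let $v$ be a centered Gaussian independent of $y$. Give it a very small covariance in the second component. The condition $E\{g'(y)vv^T\}=P+S$ then determines a positive definite covariance in the first.

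If zero were not interior, some nonzero linear functional would be nonnegative on the range. By the previous paragraph, it would have the form $a^TE\{g(y)v\}+b^TE\{g'(y)yv\}$. Taking $v$ independent of $y$, with arbitrary mean, gives $ag+b\,yg'=0$ as distributions. This makes $g$ a power law, contrary to assumption.

Consequently, the mixtures of finitely many fixed densities realize a fixed ball of values of $\mathcal J_z$ about zero, for all $z$ near $u$. Choose $\lambda>0$ so that $(0,\lambda\ell,0)$ lies inside this ball.

Let $F(t)=E\{f(G+t)\}$, with $G$ standard normal. Gaussian convolution is injective and $f$ is not quadratic, so $F$ is not a polynomial. By Lemma A4, approximate $\lambda A$ by $Q+\sum c_jF(b_j+k_j^T\eta)$, with $k_j\in u^\perp$. Choose the bulk so that

$$\mathcal J_{z_\mu}=\big(\mu\delta\nabla Q(0),\ \lambda\ell,\ \mu\nabla^2Q\big).$$

With probability $\mu\delta^2c_j$, replace the input by $\pm(b_ju+k_j/\delta)$ plus a standard Gaussian vector, the two signs being equally likely. If $J^0$ is the criterion of the bulk, this adds to $W$, up to a constant,

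$$c_j\big[E\{f(|z|G+b_ju^Tz+k_j^T\eta)\}-J^0(z)\big].$$

Let $\delta\to0$ and then $\mu\to0$. By (9), $W$ tends in $C^\infty$, up to constants, to

$$Q+\sum c_jF(b_j+k_j^T\eta)+\lambda\zeta\ell^T\eta .$$

This proves the Claim.

### 6.5 Proof of the Claim with independent components

Now let $g$ be a sigmoid. We first construct the bulk.

**Lemma A5.** There is $c_0>0$ with the following property. For every $\kappa>0$, there are $\lambda>0$ and an admissible $x^0$ with independent components such that, at $z=u$:

1. every component of $\nabla V^0$ is less than $-c_0$, and $E\{g'(z^Tx^0)\}>c_0$;
2. $\eta^TH\eta=-\sum_{i<j}\kappa_{ij}(\eta_i-\eta_j)^2$ on $u^\perp$, with $0<\kappa_{ij}<\kappa$;
3. $|\lambda^{-1}PHu-\ell|<\kappa$.

Here $H=\nabla^2V^0(z)$.

**Proof.** Take identically distributed components. Permutation symmetry gives $\nabla J(u)=au$ and $P\nabla^2J(u)=kP$ for scalars $a,k$. It also shows that multiplying $x_i$ by $1+t\ell_i$ makes $PHu=t\chi\ell+O(t^2)$ for a scalar $\chi$.

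For Gaussian components of standard deviation $d$, the function $J$ depends only on the variance of $z^Tx$. Differentiation gives

$$a=k=E\{g(y)y\},\qquad \chi=2n^{-1/2}E\{g'(y)y^2\}>0,\qquad y\sim N(0,d^2).$$

The common value of $a$ and $k$ increases strictly from $0$ to $\infty$. Let it equal one at $d=d_0$.

The difference $k-a$ is the second derivative of $J$ along great circles through $u$. Since $f$ is even and not quadratic, $E\{f(d_0G)\mathrm{He}_j(G)\}\ne0$ for some Hermite polynomial of even degree $j\ge4$. Vary each Gaussian density in the direction of its product with $\mathrm{He}_j(x_i/d_0)$. On the unit sphere, the first variation of $J$ is a nonzero multiple of $\sum z_i^j$. The second derivative of this sum along great circles at $u$ is $j(j-2)n^{1-j/2}\ne0$.

Truncating this direction, we obtain an even test function of integral zero along which $k-a$ has a nonzero first variation. Add a small multiple of it, with the appropriate sign, to the Gaussian density, and rescale by $d/d_0$. For $d$ in a small closed interval about $d_0$, we then have $k>a$, $\chi>0$ and $E\{g'(u^Tx)\}>0$. Moreover, $k-1$ is negative at the left endpoint and positive at the right.

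Just below the first zero of $k-1$, the number $1-k$ is positive and arbitrarily small, while $1-a$ stays bounded away from zero. This gives properties 1 and 2, with $\kappa_{ij}=(1-k)/n$. A sufficiently small $t>0$ preserves them and gives property 3 with $\lambda=t\chi$. ∎

Fix $\kappa$ small, and with it $x^0$ and $\lambda$. The three properties persist at $z_\mu$ for small $\mu$. From now on, $H$ and $\kappa_{ij}$ are taken at $z_\mu$.

*The terms to be produced.* Put $F_\mu(t)=E\{f(z_\mu^Tx^0+t)\}$. This function is even and grows linearly, so it is not a polynomial. By Lemma A4, approximate each $\lambda A_{ij}(t)$ by a quadratic $Q_{ij}(t)$ plus finitely many terms $cF_0(b+kt)$ with $c>0$. By evenness and a small perturbation, we may take all the numbers $k$ positive and distinct, across all pairs.

Now fix $\mu$ small, and replace $F_0$ by $F_\mu$. For each pair, add one more term $c_*F_\mu(k_*t)$, where

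$$c_*k_*^2F_\mu''(0)=\kappa_{ij}/\mu+Q_{ij}''>0 .$$

As $k_*\to0$, this term tends in $C^\infty$, up to a constant, to $\frac12(\kappa_{ij}/\mu+Q_{ij}'')t^2$. Fix the numbers $k_*$ small, positive, and distinct from one another and from the earlier ones.

We now have a finite list of terms for which

$$\frac{\eta^TH\eta}{2\mu}+\sum cF_\mu\big(b+k(\eta_i-\eta_j)\big) \tag{10}$$

is as close as desired to $\lambda A$, up to an affine function.

*The outliers.* Let $x=x^0+o$, where the components of $o$ are independent of one another and of $x^0$. Their laws are as follows.

- For each term in (10), $o_i$ takes the values $\pm(k/\delta+b/(z_\mu)_i)$ and $o_j$ takes the values $\pm k/\delta$. Each value has probability $\delta\sqrt{\mu c/2}$.
- Each $o_i$ also takes the values $\pm k_i'/\delta$, each with probability $\delta\pi_i/(2k_i')$. The $k_i'>0$ are fixed and distinct from one another and from all earlier $k$. The parameters $\pi_i\in[0,\Pi]$ will be chosen last.
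- Otherwise $o_i=0$.

For small $\delta$, this defines an admissible input with independent components.

*Derivatives of order at least two.* Condition on $o$. The event $o=0$ has probability $1-O(\delta)$ and gives (9).

For a term in (10), consider the event that $o_i$ and $o_j$ take the corresponding values with opposite signs, while all other components vanish. It has probability $\mu\delta^2c\,(1+O(\delta))$. On this event,

$$z^To=\pm\big(b+k(\eta_i-\eta_j)\big)+O(\delta).$$

In the limit it therefore contributes exactly that term.

To bound the other events, put

$$\Omega(t)=\int\frac{dg(y)}{1+(y-t)^2}.$$

This function is bounded and integrable, because $dg$ is a finite measure. Since $f''=dg$, the bulk has a Schwartz density, and $\delta o$ is bounded, every $(\eta,\zeta)$-derivative of order at least two of $E\{f(z^Tx)\mid o\}$ is $O(\Omega(z^To))$ on compact sets.

Events with three or more nonzero components have probability $O(\delta^3)$. They contribute $O(\delta)$ to these derivatives of $W$.

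On each remaining event, the distinctness of the numbers $k$ gives $z^To=a/\delta+O(1)$, where $a$ belongs to a finite set of nonzero numbers. The function $R\mapsto\sum_a\Omega(aR)$ is integrable. Hence $\sum_a\Omega(a/\delta)=o(\delta)$ along some sequence $\delta\to0$. Bounded shifts change $\Omega$ by bounded factors, and these events have probability $O(\delta)$. Their contribution to the derivatives of $W$ is therefore $o(1)$ along this sequence.

By (9), (10) and property 3, the derivatives of $W/\lambda$ of order at least two are now as close as desired to those of $W_0$. This holds uniformly in the $\pi_i$.

*The first derivative.* As $\delta\to0$, uniformly in the $\pi_i$,

$$\partial_iV(z_\mu)=\partial_iV^0(z_\mu)+g(\infty)\Big(\pi_i+\sum k\sqrt{2\mu c}\Big)+o(1),$$

where the sum runs over the terms of (10) that involve $i$. This sum is at most $n\sqrt{2\kappa/c_0}+O(\sqrt\mu)$.

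Because $\kappa$ and $\mu$ were chosen small, the right side is less than $-c_0/2$ when $\pi_i=0$. For a large fixed $\Pi$, it exceeds one when $\pi_i=\Pi$. The Poincaré–Miranda theorem then gives $\pi\in[0,\Pi]^n$ with $\nabla V(z_\mu)=\mu\delta\lambda\nabla A(0)$. Equivalently, $\nabla W(0)=\lambda\nabla W_0(0)$.

This proves the Claim with independent components and completes the proof of Theorem 2. ∎

## 7 References

G. P. Andrade, R. Frongillo, and G. Piliouras (2021), "Learning in matrix games can be arbitrarily complex". *Proc. COLT 2021*.

M. Benaïm (1999), "Dynamics of stochastic approximation algorithms". *Séminaire de Probabilités* **XXXIII**, 1–68.

K. J. A. Cox and P. R. Adams (2009), "Hebbian crosstalk prevents nonlinear unsupervised learning". *Frontiers in Computational Neuroscience* **3**, 11.

P. De Maesschalck and S. Schecter (2016), "The entry–exit function and geometric singular perturbation theory". *J. Differential Equations* **260**, 6697–6715.

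N. Fenichel (1971), "Persistence and smoothness of invariant manifolds for flows". *Indiana Univ. Math. J.* **21**, 193–226.

M. Hirsch, C. Pugh, and M. Shub (1977), *Invariant Manifolds*. Lecture Notes in Mathematics 583, Springer.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken (1993), "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function". *Neural Networks* **6**, 861–867.

D. Lipshutz and R. J. Lipshutz (2026), "Global stability of a Hebbian/anti-Hebbian network for principal subspace learning". arXiv:2601.13170.

J. C. Lv and Z. Yi (2007), "Stability and chaos of LMSER PCA learning algorithm". *Chaos, Solitons and Fractals* **32**, 1440–1447.

J. Nash (1956), "The imbedding problem for Riemannian manifolds". *Annals of Mathematics* **63**, 20–63.

E. Oja (1992), "Principal components, minor components, and linear neural networks". *Neural Networks* **5**, 927–935.

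E. Oja and L. Wang (1996a), "Neural fitting: robustness by anti-Hebbian learning". *Neurocomputing* **12**, 155–170.

E. Oja and L. Wang (1996b), "Robust fitting by nonlinear neural units". *Neural Networks* **9**, 435–444.

S. Smale (1976), "On the differential equations of species in competition". *J. Math. Biology* **3**, 5–7.

A. Taleb and G. Cirrincione (1999), "Against the convergence of the minor component analysis neurons". *IEEE Trans. Neural Networks* **10**, 207–210.

T. Tao (2017), "On the universality of potential well dynamics". arXiv:1707.02389.

D. Tsuzuki and K. Ohki (2025), "Global convergence of Oja's component flow for general square matrices and its applications". arXiv:2510.00801.

L. Wang and J. Karhunen (1996), "A unified neural bigradient algorithm for robust PCA and MCA". *Int. J. Neural Systems* **7**, 53–67.

F. W. Wilson (1969), "Smoothing derivatives of functions and applications". *Trans. Amer. Math. Soc.* **139**, 413–428.

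L. Xu, E. Oja, and C. Y. Suen (1992), "Modified Hebbian learning for curve and surface fitting". *Neural Networks* **5**, 441–457.

W. Yan, U. Helmke, and J. Moore (1994), "Global analysis of Oja's flow for neural networks". *IEEE Trans. Neural Networks* **5**, 674–683.
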